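# A Sharp Reactivity Bound for Convergence to Dynamic Polarization in Minimally-Nonlinear Opinion Dynamics on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimally-nonlinear opinion dynamics (M-NOD) of Kumar and Yao, agents with a high reactivity rate $\gamma$ can lock into a period-2 oscillation called dynamic polarization. The existing theory is local, and it covers only uniform complete graphs of even order and their small perturbations. We prove a convergence theorem for every connected undirected weighted graph and every initial state in which all agents lie in the increasing range of the cubic response. Its hypothesis is $\gamma\Lambda<8/3$, where $\Lambda\le2$ is an explicit upper bound on the largest normalized Laplacian eigenvalue $\lambda_N$. This bound is exact for uniform complete graphs and for bipartite graphs. Under the hypothesis, every such trajectory converges to consensus or to a period-2 orbit. The limit is consensus if $\gamma\lambda_N\le2$, and otherwise it is polarized for almost every such initial state. Neither the constant $8/3$ nor the initial radius can be increased uniformly over graphs. In particular, on large complete graphs just above $8/3$, opinions starting arbitrarily close to consensus can drift to infinity. For uniform complete graphs with at least four agents, we also determine which two-cluster orbits are exponentially stable. Finally, we show that on these graphs, above the bifurcation, no control that leaves two agents free stabilizes consensus.

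**Index Terms:** Opinion dynamics, polarization, consensus, Lyapunov methods.

## I. Introduction

Agents who move toward the average opinion of their neighbors reach agreement when their corrections are moderate. When they overreact, the network can instead split into camps that exchange sides at every step. Kumar and Yao [1] call this behavior dynamic polarization and model it by adding a cubic saturation to linear averaging. To regard it as the typical outcome of overreaction, one must know that trajectories reach it from unstructured initial opinions, and on more than one kind of network.

The main theorem of [1, Thms. 2–3] concerns the uniform complete graph with an even number $N$ of agents. Writing $\bar\gamma=\gamma N/(N-1)$, it uses a scalar reduction to obtain a locally stable period-2 orbit with two equal camps for $2<\bar\gamma<3$. A continuation argument then treats sufficiently small changes of the weights [1, Thm. 4]. These results leave open the fate of a generic initial state, even on the complete graph.

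Several other lines of work bear on this question. Energy functions force period at most two in symmetric networks with threshold or monotone responses [2], [3]. The continuous-time analogue of the complete-graph problem is a nonlocal gradient flow whose convergence is well studied [4], [5]. Its cluster equilibria, including the degeneracy at cluster fraction $1/3$, are familiar from permutation-equivariant bifurcation theory [6], [7]. In optimization with large steps, period-2 orbits have been analyzed for the scalar cubic map [8], [9], and have been constructed variationally in higher dimension, with local stability near the threshold [10]. To our knowledge, none of these results gives convergence of M-NOD up to a sharp reactivity.

The difficulty is that the cubic response increases only on a bounded interval, and trajectories can leave that interval. Outside it, the convexity behind the classical energy argument is lost. We overcome this in two steps. First, we add a penalty to the energy, which an agent incurs on leaving the interval and releases on returning. Second, we show that whenever the mean field is strong enough to make this penalty too costly, the other agents dissipate enough to cover the deficit.

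Our main result, Theorem 1, proves convergence on every connected undirected graph when $\gamma\Lambda<8/3$, from every initial state in the increasing range of the response. It yields polarization for $2/\lambda_N<\gamma<8/(3\Lambda)$. For graphs on which this window is empty, Proposition 1 gives a narrower window for initial states near consensus. Theorem 2 identifies the generic limits on the complete graph and recovers the stability interval of [1] as its balanced case. Theorem 3 shows that the constants in Theorem 1 are optimal as bounds valid for all graphs. Section V draws a consequence for control. We do not treat nonreversible directed weights.

**Notations:** Vectors and matrices are bold, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_A$ is the indicator vector of a set $A$. Products, powers and scalar functions of vectors act entrywise. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We write $s_+=\max\{s,0\}$. "Almost every" refers to Lebesgue measure.

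## II. Problem Setup: M-NOD on Undirected Weighted Graphs

Take a connected graph on $N\ge2$ agents, without self-loops, with edge strengths $s_{ij}=s_{ji}\ge0$. Let $w_{ij}=s_{ij}/\sum_k s_{ik}$, $\mathbf W=[w_{ij}]$ and $\mathbf C=\mathbf I-\mathbf W$. For $\gamma,a>0$, M-NOD [1] is

$$\mathbf v_{t+1}=\mathbf v_t-\gamma\mathbf C\mathbf v_t+\gamma a(\mathbf C\mathbf v_t)^3. \tag{1}$$

The response $y-ay^3$ to a deviation $y$ is increasing for $|y|\le1/\sqrt{3a}$. We therefore consider initial states in

$$\mathcal D=\{\mathbf v\in\mathbb R^N:\ \|\mathbf C\mathbf v\|_\infty\le1/\sqrt{3a}\}. \tag{2}$$

Let $\boldsymbol\pi$ be the probability vector with $\pi_i\propto\sum_ks_{ik}$. Write $\langle\mathbf x\rangle=\boldsymbol\pi^\top\mathbf x$ and $\mathcal S=\{\mathbf x:\langle\mathbf x\rangle=0\}$. The matrix $\mathbf C$ is self-adjoint for the inner product $\langle\mathbf x\mathbf z\rangle$, annihilates $\mathbf 1$, and is positive definite on $\mathcal S$. Its inverse always means the inverse on $\mathcal S$. Its largest eigenvalue satisfies $\lambda_N>1$, because its trace is $N$.

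With $\theta=\min_{i\ne j}w_{ij}/\pi_j$, define

$$\Lambda_1=2-\theta(1-2\pi_{\max}),\qquad \Lambda_2=1+\tfrac53\|\mathbf W-\mathbf 1\boldsymbol\pi^\top\|_\infty,\qquad \Lambda=\min\{\Lambda_1,\Lambda_2\}. \tag{3}$$

Since $\pi_{\max}\le1/2$, we have $\Lambda\le\Lambda_1\le2$. We also have $\lambda_N\le\Lambda$. Indeed, $\mathbf C-\theta(\mathbf I-\mathbf 1\boldsymbol\pi^\top)$ is a Laplacian with diagonal entries at most $(\Lambda_1-\theta)/2$, so Gershgorin's theorem gives $\lambda_N\le\Lambda_1$. The bound $\lambda_N\le\Lambda_2$ holds because $\mathbf W=\mathbf W-\mathbf 1\boldsymbol\pi^\top$ on $\mathcal S$.

On the uniform complete graph, $\Lambda=\lambda_N=N/(N-1)$. On every bipartite graph, $\Lambda=\lambda_N=2$.

**Definition 1:** A trajectory *reaches consensus* if $\mathbf v_t\to v_c\mathbf 1$ for some $v_c\in\mathbb R$. It is *dynamically polarized* if $\mathbf v_t-v_c\mathbf 1-(-1)^t\bar{\mathbf v}\to\mathbf 0$ for some $v_c\in\mathbb R$ and some $\bar{\mathbf v}$ with entries of both signs.

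The dynamics commute with translations along $\mathbf 1$, so we measure linear stability in the disagreement $\mathbf C\mathbf v_t$.

**Definition 2:** The *multipliers* of a period-2 orbit are the eigenvalues of the linearized two-step disagreement map on $\mathcal S$. The orbit is *spectrally stable* if they lie in the closed unit disc, and *exponentially stable* if they lie in the open unit disc.

Set $\phi(x)=x-x^3/3$ and $\mathbf x_t=(-1)^t\sqrt{3a}\,\mathbf C\mathbf v_t\in\mathcal S$. Then (1) gives

$$\mathbf x_{t+1}=T(\mathbf x_t),\qquad T(\mathbf x):=\gamma\mathbf C\phi(\mathbf x)-\mathbf x, \tag{4}$$

$$\mathbf v_{t+1}=\mathbf v_t-(-1)^t\frac{\gamma}{\sqrt{3a}}\,\phi(\mathbf x_t). \tag{5}$$

The map $T$ is odd, and $\mathcal D$ corresponds to $\|\mathbf x_0\|_\infty\le1$. A nonzero fixed point $\mathbf x^*$ of $T$ gives a period-2 orbit of (1). Its multipliers are the squares of the eigenvalues of $DT(\mathbf x^*)$.

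**Problem Statement:** Find the largest constant $c$ such that, on every graph, $\gamma\Lambda<c$ forces every trajectory from $\mathcal D$ to reach consensus or become dynamically polarized. Determine which outcome occurs.

## III. Main Results I: Convergence to Dynamic Polarization over Undirected Graphs

Lemma 1 writes $T$ as a scalar map plus a mean field, up to a bounded error.

**Lemma 1:** *Suppose $\gamma\Lambda<8/3$. There is $\tau\in[0,1)$ such that, with $f_\tau(x)=\frac43(1+\tau)\phi(x)-x$,*

$$\big|T_i(\mathbf x)-f_\tau(x_i)-\tfrac89\tau\langle\mathbf x^3\rangle\big|\le\tfrac89(1-\tau) \tag{6}$$

*for every $i$ and every $\mathbf x\in\mathcal S$ with $\|\mathbf x\|_\infty\le2$ and $|\langle\mathbf x^3\rangle|\le4/5$.*

**Proof:** For such $\mathbf x$, we have $\|\phi(\mathbf x)\|_\infty\le2/3$ and $\langle\phi(\mathbf x)\rangle=-\langle\mathbf x^3\rangle/3$.

Suppose first that $\gamma\Lambda_1<8/3$. Put $\tau=3\gamma\theta/8$ and $b_{ij}=\gamma(w_{ij}-\theta\pi_j)\ge0$ for $j\neq i$. Then

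$$\sum_{j\ne i}b_{ij}\le\gamma(\Lambda_1-\theta)/2<\tfrac43(1-\tau),$$

so $\tau<1$. Choose $b_{ii}>0$ so that every row of $\mathbf B=[b_{ij}]$ sums to $\frac43(1-\tau)$. Comparing off-diagonal entries and row sums gives

$$\gamma\mathbf C=\tfrac43(1+\tau)\mathbf I-\tfrac83\tau\mathbf 1\boldsymbol\pi^\top-\mathbf B.$$

The left side of (6) is thus $|(\mathbf B\phi(\mathbf x))_i|\le\frac89(1-\tau)$.

Otherwise, $\gamma\ge4/3$ and $\gamma\Lambda_2<8/3$. Define $\tau\in[0,1)$ by $\gamma=\frac43(1+\tau)$. Then $\gamma\|\mathbf W-\mathbf 1\boldsymbol\pi^\top\|_\infty<\frac45(1-\tau)$. The error vector in (6) is

$$\tfrac49(1-\tau)\langle\mathbf x^3\rangle\mathbf 1-\gamma(\mathbf W-\mathbf 1\boldsymbol\pi^\top)\phi(\mathbf x).$$

Its entries have modulus at most $(\frac{16}{45}+\frac{24}{45})(1-\tau)=\frac89(1-\tau)$. ∎

Lemma 2 constructs a trapping region and bounds how far an agent can overshoot. Define

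$$h(x)=\tfrac29+\tfrac53x-\tfrac89x^3,\qquad \hat h(x)=\begin{cases}1,&x\le0.56,\\ h(x),&x>0.56.\end{cases}$$

With $\tau$ from Lemma 1, set $H=1-0.12\tau$ and $R=1+\min\{0.7\tau,\,0.35\}$, and let

$$\mathcal K=\{\mathbf x\in\mathcal S:\ \|\mathbf x\|_\infty\le R,\ |\langle\mathbf x^3\rangle|\le0.77H^3\},\qquad \delta(\mathbf x)=\tfrac89\tau\big(\langle\mathbf x^3\rangle-\tfrac14\big).$$

**Lemma 2:** *Suppose $\gamma\Lambda<8/3$. Then $\mathcal K$ contains $\{\mathbf x\in\mathcal S:\|\mathbf x\|_\infty\le1\}$, and $T(\mathcal K)\subseteq\mathcal K$. Every $\mathbf x\in\mathcal K$ satisfies*

$$\delta(\mathbf x)\le0.245,\qquad T_i(\mathbf x)\le\hat h(x_i)+\delta(\mathbf x)\quad\text{for all }i. \tag{7}$$

*Every fixed point $\mathbf x^*\in\mathcal K$ satisfies $\|\mathbf x^*\|_\infty<1$.*

**Proof:** (a) *Moment bounds.* Let $\mathbf x\in\mathcal S$ have entries in $[-l,u]$. For any $c$, the inequality $\langle(u-\mathbf x)(\mathbf x+c)^2\rangle\ge0$ reads $\langle\mathbf x^3\rangle\le(u-2c)\langle\mathbf x^2\rangle+uc^2$. Taking $c=u/2$ gives

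$$\langle\mathbf x^3\rangle\le u^3/4. \tag{8}$$

Applied to $\pm\mathbf x$, this proves the first inclusion.

Now suppose $u+l=2H$. If $u\le2l$, then (8) gives $\langle\mathbf x^3\rangle\le\frac{16}{27}H^3$. If $u>2l$, take $c=l$ and use $\langle\mathbf x^2\rangle\le ul$ to get $\langle\mathbf x^3\rangle\le ul(u-l)\le\frac4{3\sqrt3}H^3$. By symmetry, $|\langle\mathbf x^3\rangle|\le0.77H^3$ whenever the entries of $\mathbf x\in\mathcal S$ lie in an interval of length $2H$.

(b) *Bounds on $f_\tau$.* We claim that

$$f_\tau\le\tfrac19+\tfrac23\tau\ \text{ on }[-R,0.56],\qquad |f_\tau|\le H-\tfrac89(1-\tau)\ \text{ on }[-R,R]. \tag{9}$$

Write $f_\tau=(1-\tau)f_0+\tau f_1$. On $[0,\infty)$ we have $f_0\le1/9$ and $f_1\le\frac{10}9\sqrt{5/8}<0.88$. On $[0,0.56]$ we have $f_1\le f_1(0.56)<7/9$. On $[-R,0]$ the function $f_\tau$ is convex and $f_\tau(0)=0$. With $e=R-1$,

$$f_\tau(-R)=\tfrac19-\tfrac89\tau+e+\tfrac43(1+\tau)\big(e^2+\tfrac13e^3\big)\le\tfrac19-\tfrac89\tau+2.1e\le\tfrac19+\tfrac23\tau.$$

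Since $f_\tau$ is odd and $H-\frac89(1-\tau)=\frac19(1-\tau)+0.88\tau$, these estimates prove (9).

(c) *Invariance.* Let $\mathbf x\in\mathcal K$. By (6) and (9), all entries of $T(\mathbf x)$ lie within $H$ of $\frac89\tau\langle\mathbf x^3\rangle$. Part (a) then gives the moment condition for $T(\mathbf x)$. Moreover,

$$\|T(\mathbf x)\|_\infty\le H+0.685\,\tau H^3,\qquad \delta(\mathbf x)\le\tfrac89\big(0.77\,\tau H^3-\tfrac14\tau\big).$$

Both right sides increase with $\tau$, since $(\tau H^3)'=H^2(1-0.48\tau)>0.4$. At $\tau=1$ they are below $1.35$ and $0.245$, respectively. The first is also at most $1+0.7\tau$. Hence $T(\mathbf x)\in\mathcal K$ and $\delta(\mathbf x)\le0.245$.

(d) *Overshoot and fixed points.* By (6), $T_i(\mathbf x)\le f_\tau(x_i)+\frac89-\frac23\tau+\delta(\mathbf x)$. For $x_i\le0.56$, (9) now gives (7). On $[0.56,1.35]$ we have $\phi>1/2$, by concavity and the endpoint values. Therefore

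$$f_\tau(x)+\tfrac89-\tfrac23\tau=h(x)-\tfrac43(1-\tau)\big(\phi(x)-\tfrac12\big)<h(x)$$

there, and the overshoot bound in (7) holds strictly when $x_i>0.56$.

If a fixed point had largest entry $M\ge1$, this strict bound and (8) would give

$$M<h(M)+\tfrac29(M^3-1)=\tfrac53M-\tfrac23M^3\le M,$$

a contradiction. Oddness gives the corresponding lower bound. ∎

We now introduce the Lyapunov function. Let

$$\Phi(x)=\tfrac12x^2-\tfrac1{12}x^4,\qquad P(x)=\tfrac43(|x|-1)_+^3+(|x|-1)_+^4,$$

$$E(\mathbf x)=\langle\mathbf x\,(\gamma\mathbf C)^{-1}\mathbf x\rangle-\langle\Phi(\mathbf x)\rangle,\qquad V(\mathbf x)=E(\mathbf x)+\langle P(\mathbf x)\rangle. \tag{10}$$

Here $E$ is an energy in the spirit of [2], [3], and $P$ is the penalty. If $\mathbf z=T(\mathbf x)$, then $\mathbf z+\mathbf x=\gamma\mathbf C\phi(\mathbf x)$. By self-adjointness, the quadratic part of $E$ therefore changes by $\langle(\mathbf z-\mathbf x)\phi(\mathbf x)\rangle$. Expanding $\Phi(z)-\Phi(x)-\phi(x)(z-x)$ gives

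$$V(\mathbf x)-V(\mathbf z)=\langle\Delta(\mathbf x,\mathbf z)\rangle,\qquad \Delta(x,z)=\tfrac1{12}(z-x)^2\big[6-(z+x)^2-2x^2\big]+P(x)-P(z). \tag{11}$$

An individual term $\Delta(x_i,z_i)$ can be negative. Lemma 3 bounds it below by a quantity whose network average is nonnegative. Put

$$\rho(x)=h(x)-x=\tfrac89(1-x)\big(x+\tfrac12\big)^2,\qquad r_\delta(x)=\frac{\rho(x)+\delta(1+x)}{1-\frac32\delta}.$$

**Lemma 3:** *Let $|x|,|z|\le1.35$, $0\le\delta\le0.245$ and $-\hat h(-x)\le z\le\hat h(x)+\delta$. Then*

$$\Delta(x,z)\ge\tfrac34\delta\,\big(z-x-r_\delta(x)\big). \tag{12}$$

*The inequality is strict if $\delta=0$ and $z\ne x$. It is also strict if $\delta>0$ and $x>0.56$.*

**Proof:** See Appendix A. ∎

**Lemma 4:** *Suppose $\gamma\Lambda<8/3$. If $\mathbf x\in\mathcal K$ and $T(\mathbf x)\ne\mathbf x$, then $V(T(\mathbf x))<V(\mathbf x)$.*

**Proof:** Since $T$ is odd and $V$ is even, we may assume $\langle\mathbf x^3\rangle\ge0$. Then $\delta(-\mathbf x)\le0$. Put $\mathbf z=T(\mathbf x)$ and $\delta=\delta(\mathbf x)_+$. Applying (7) to $\pm\mathbf x$ shows that every pair $(x_i,z_i)$ satisfies the hypotheses of Lemma 3. If $\delta=0$, the claim follows from (11).

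If $\delta>0$, then $\langle\rho(\mathbf x)\rangle=-\delta/\tau\le-\delta$, so $\langle r_\delta(\mathbf x)\rangle\le0$. Also $\langle\mathbf z-\mathbf x\rangle=0$. The right side of (12) thus has a nonnegative average. By (8), some $x_i$ exceeds $1$, and (12) is strict for that agent. ∎

These lemmas lead to the main result.

**Theorem 1:** *Consider M-NOD (1) on any connected undirected weighted graph as in Section II, with $\gamma\Lambda<8/3$. Every trajectory starting in $\mathcal D$ reaches consensus or is dynamically polarized. Moreover:*

1. *If $\gamma\lambda_N\le2$, every trajectory starting in $\mathcal D$ reaches consensus.*
2. *If $\gamma\lambda_N>2$, then for almost every $\mathbf v_0\in\mathcal D$ the trajectory is dynamically polarized and its limiting orbit is spectrally stable. At least one polarized orbit is Lyapunov stable.*

**Proof:** Equip $\mathcal S$ with the inner product $\langle\mathbf u\,(\gamma\mathbf C)^{-1}\mathbf u'\rangle$ and its norm $\|\cdot\|$. In this metric, $\nabla E(\mathbf x)=\mathbf x-T(\mathbf x)$. In particular, $DT$ is self-adjoint.

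(a) *Convergence of the disagreement.* The sequence $\mathbf x_t$ stays in the compact set $\mathcal K$. Let $\mathbf x^*$ be an accumulation point. By Lemma 4 and continuity, $\varepsilon_t:=V(\mathbf x_t)-V(\mathbf x^*)$ decreases to $0$, and $V(T(\mathbf x^*))=V(\mathbf x^*)$. Hence $\mathbf x^*$ is a fixed point, and $\|\mathbf x^*\|_\infty<1$ by Lemma 2.

On a small ball $B$ around $\mathbf x^*$, we therefore have $V=E$. Equation (11) also gives $V(\mathbf x)-V(T(\mathbf x))\ge c_1\|T(\mathbf x)-\mathbf x\|^2$ on $B$, for some $c_1>0$.

We follow the descent argument of [11]. The Łojasiewicz inequality states that, for real-analytic $E$, there are $\beta\in(0,1)$ and $c_2>0$ such that $|E(\mathbf x)-E(\mathbf x^*)|^{1-\beta}\le c_2\|\nabla E(\mathbf x)\|$ near $\mathbf x^*$. Shrink $B$ so that this holds on $B$. If $\varepsilon_t=0$, then $\mathbf x_t$ is already fixed. Otherwise, whenever $\mathbf x_t\in B$, concavity gives

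$$\varepsilon_t^\beta-\varepsilon_{t+1}^\beta\ge\beta\varepsilon_t^{\beta-1}(\varepsilon_t-\varepsilon_{t+1})\ge\frac{\beta c_1}{c_2}\|\mathbf x_{t+1}-\mathbf x_t\|. \tag{13}$$

Choose $t$ such that $\|\mathbf x_t-\mathbf x^*\|+c_2\varepsilon_t^\beta/(\beta c_1)$ is less than the radius of $B$. Summing (13) shows inductively that the trajectory never leaves $B$ afterwards and has finite length. Thus $\mathbf x_t\to\mathbf x^*$.

(b) *Convergence of the opinions.* By (5),

$$\mathbf v_{t+2}-\mathbf v_t=(-1)^t\frac{\gamma}{\sqrt{3a}}\big(\phi(\mathbf x_{t+1})-\phi(\mathbf x_t)\big). \tag{14}$$

These increments are absolutely summable by (a). Hence $\mathbf v_{2t}\to\mathbf v^+$ and $\mathbf v_{2t+1}\to\mathbf v^-$, with $\sqrt{3a}\,\mathbf C\mathbf v^\pm=\pm\mathbf x^*$. It follows that $\mathbf v^++\mathbf v^-=2v_c\mathbf 1$ for some $v_c$. By (5),

$$\mathbf v^\pm=v_c\mathbf 1\pm\bar{\mathbf v},\qquad\bar{\mathbf v}=\frac{\gamma}{2\sqrt{3a}}\,\phi(\mathbf x^*).$$

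If $\mathbf x^*=\mathbf 0$, this is consensus. Otherwise $\mathbf x^*\in\mathcal S$ has entries of both signs, and so does $\bar{\mathbf v}$.

(c) *The case $\gamma\lambda_N\le2$.* A fixed point satisfies $2\mathbf x=\gamma\mathbf C\phi(\mathbf x)$. Hence

$$\langle\mathbf x^2\rangle\le2\langle\mathbf x\,(\gamma\mathbf C)^{-1}\mathbf x\rangle=\langle\mathbf x^2\rangle-\tfrac13\langle\mathbf x^4\rangle,$$

which forces $\mathbf x=\mathbf 0$.

(d) *The case $\gamma\lambda_N>2$.* We use the saddle-avoidance argument of [12], in a form that does not require $T$ to be invertible. Call a fixed point unstable if $DT$ has an eigenvalue of modulus greater than $1$ there. At such a point, split $\mathcal S=\mathcal S_u\oplus\mathcal S_c$ orthogonally into the eigenspaces of modulus greater than $1$ and at most $1$.

On a small closed ball around the point, $T$ differs from its linearization by a map with arbitrarily small Lipschitz constant. Suppose two trajectories stay in this ball and their difference initially satisfies $\|\mathbf u_c\|\le\|\mathbf u_u\|$. This inequality then persists, and $\|\mathbf u_u\|$ grows at each step by at least a fixed factor greater than $1$. The two trajectories must therefore coincide. So the closed set of points whose trajectories stay in the ball meets each translate of $\mathcal S_u$ at most once. By Fubini's theorem it is null. The interiors of countably many such balls cover all unstable fixed points.

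Next, all eigenvalues of $DT(\mathbf x)=\gamma\mathbf C\operatorname{diag}(1-x_i^2)-\mathbf I$ on $\mathcal S$ are below $-1$ when all $|x_i|>1$. Thus $\det DT$ is a nonzero polynomial, and $T$ is a local diffeomorphism outside a null set. Preimages of null sets under $T$ and its iterates are therefore null. Hence almost no trajectory converges to an unstable fixed point. The origin is unstable because $\gamma\lambda_N-1>1$. This proves the first assertion of item 2.

Finally, a minimizer $\mathbf x^*$ of $V$ on $\mathcal K$ is a fixed point by Lemma 4, and it is interior to $\mathcal K$ by Lemma 2. It is nonzero, since $V<0$ at small eigenvectors of $\mathbf C$ for $\lambda_N$. Every trajectory starting near $\mathbf x^*$ has $\varepsilon_t\ge0$, so (13) applies to it. Its total length thus tends to zero as $\mathbf x_0\to\mathbf x^*$. Together with (14), this proves Lyapunov stability. ∎

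**Remark 1:** The polarization window $2/\lambda_N<\gamma<8/(3\Lambda)$ is nonempty exactly when $\lambda_N>\frac34\Lambda$. It equals $2<\bar\gamma<8/3$ on uniform complete graphs of any order. It equals $1<\gamma<4/3$ on all connected bipartite graphs, including trees and grids with arbitrary weights. It is also nonempty in each of the following cases:

- $\lambda_N>3/2$.
- The graph is unweighted and $d$-regular with $d\ge0.9N$, since then $\Lambda_2=1+\frac{10}3(1-d/N)\le4/3$.
- $N\ge4$, $\mathbf W$ is symmetric, and all off-diagonal weights are at least $2/(3(N-2))$, since then $\Lambda_1\le4/3$.

On the remaining graphs, polarization still begins at $\gamma=2/\lambda_N$, although the window we obtain is smaller.

**Proposition 1:** *On any graph as in Section II, suppose $2<\gamma\lambda_N\le2+\sqrt{\pi_{\min}}/200$. Then the convergence statement and item 2 of Theorem 1 hold with $\mathcal D$ replaced by a neighborhood of the consensus line.*

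**Proof:** Let $\sigma=3-6/(\gamma\lambda_N)$, so that $0<\sigma\le3\sqrt{\pi_{\min}}/400$. By (10), $12E(\mathbf x)\ge\langle(\mathbf x^2-\sigma)^2\rangle-\sigma^2$. Consider the compact neighborhood of the origin

$$\mathcal K'=\{\mathbf x\in\mathcal S:\ \|\mathbf x\|_\infty\le\tfrac16,\ E(\mathbf x)\le\sigma^2/4\}.$$

Let $\mathbf x\in\mathcal K'$ and $\mathbf z=T(\mathbf x)$. Since $\gamma<5/2$, we have $\|\mathbf z\|_\infty\le(2\gamma+1)/6<1$. By (11), $E(\mathbf z)\le E(\mathbf x)$, with equality only if $\mathbf z=\mathbf x$. Hence $\pi_i(z_i^2-\sigma)^2\le4\sigma^2$, and

$$z_i^2\le3\sigma/\sqrt{\pi_{\min}}\le9/400<1/36.$$

Thus $\mathcal K'$ is invariant, and the minimizers of $E$ on it are interior fixed points. The proof of Theorem 1 applies with $\mathcal K'$ in place of $\mathcal K$. ∎

## IV. Main Results II: Stable Cluster Sizes and Sharpness of the Reactivity Bound

On the uniform complete graph, write $\bar\gamma=\gamma N/(N-1)=2+\mu$ and $f(x)=\bar\gamma\phi(x)-x$. Then

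$$T(\mathbf x)=f(\mathbf x)-\langle f(\mathbf x)\rangle\mathbf 1. \tag{15}$$

For $0<q\le1/2$, define

$$\kappa_q=1-3q+3q^2,\qquad\Gamma(q)=\frac83+\frac{2(3q-1)^2}{3(2-3q)}.$$

On $[1/3,1/2]$, the function $\Gamma$ increases from $8/3$ to $3$. Theorem 2 shows that it is the stability boundary for a camp of relative size $q$.

**Theorem 2:** *Consider the uniform complete graph with $N\ge4$ and $2<\bar\gamma<3$. Each set $A$ of $qN$ agents, $0<q\le1/2$, determines a period-2 orbit with disagreement states*

$$\pm\sqrt{\frac{\bar\gamma-2}{a\bar\gamma\kappa_q}}\,(\mathbf 1_A-q\mathbf 1). \tag{16}$$

1. *This orbit is exponentially stable if and only if $q>1/3$ and $\bar\gamma<\Gamma(q)$.*
2. *If $\bar\gamma<8/3$, almost every trajectory from $\mathcal D$ converges to such an orbit with $1/3\le q\le1/2$. If also $N$ is not divisible by $3$, that orbit is exponentially stable.*

**Proof:** Substituting a multiple of $\mathbf 1_A-q\mathbf 1$ into (15) shows that the two-valued fixed points of $T$ are exactly $\sqrt{3a}$ times the vectors (16).

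At such a point, $DT$ acts as a scalar on three subspaces: the line through the point, the zero-sum vectors supported on $A$, and the zero-sum vectors supported outside $A$. Using $f'(x)=1+\mu-\bar\gamma x^2$, the respective eigenvalues are

$$1-2\mu,\qquad1-\frac{\mu(2-3q)}{\kappa_q},\qquad1-\frac{\mu(3q-1)}{\kappa_q}. \tag{17}$$

The third subspace is nontrivial because $N\ge4$. Its eigenvalue is below $1$ exactly when $q>1/3$. In that case $|A|\ge2$, so the second eigenvalue also occurs, and it is the smallest of the three. It exceeds $-1$ exactly when $\mu<2\kappa_q/(2-3q)$, that is, when $\bar\gamma<\Gamma(q)$. This proves item 1.

For item 2, Theorem 1 reduces the problem to identifying the nonzero spectrally stable fixed points. By (15), the entries of a fixed point are roots of a cubic $\psi(x)=x-f(x)-m$, for some constant $m$. Suppose three distinct roots $\xi_1<\xi_2<\xi_3$ occur, and let $c_j=\psi'(\xi_j)$. Then $c_1,c_3>0>c_2$ and $1/c_1+1/c_2+1/c_3=0$.

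On $\mathcal S$, the symmetric operator $\mathbf I-DT$ has quadratic form $\sum_i\psi'(x_i)u_i^2$. If two agents hold $\xi_2$, this form is negative on the difference of their coordinate vectors.

If only one agent holds $\xi_2$, set $u_i=1/\psi'(x_i)$ for all other agents. There are at least three of them, so these entries have sum $U>1/c_1+1/c_3=1/|c_2|$. Assign $-U$ to the remaining agent. The form then equals $U-|c_2|U^2<0$.

In both cases $DT$ has an eigenvalue greater than $1$. A nonzero spectrally stable fixed point is therefore two-valued, and (17) forces $q\ge1/3$. The final assertion follows from item 1. ∎

Since $\Gamma(1/2)=3$, the balanced case recovers the amplitude and stability interval of [1, Thm. 2], with stability in all disagreement directions. For $2<\bar\gamma<8/3$, there are $(1-o(1))2^{N-1}$ exponentially stable orbits of the form (16). Unequal camps thus arise without any asymmetry in the weights.

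One might expect the convergence in Theorem 1 to persist throughout $2<\bar\gamma<3$. The next result shows that even boundedness of the opinions fails.

**Theorem 3:** *Let $\gamma^\dagger=2+(2^{-1/3}+2^{-2/3})^{-1}\approx2.702$.*

1. *Fix $\bar\gamma\in(8/3,3)$. For all sufficiently large $N$, the uniform complete graph has a nonempty open set of initial states from which $\mathbf v_t/t$ converges to a nonzero multiple of $\mathbf 1$. If $\bar\gamma\ne\gamma^\dagger$, this set can be chosen to meet every neighborhood of every consensus state.*
2. *For every $\gamma>4/3$, there are a weighted tree and $\mathbf v_0\in\mathcal D$ with $\|\mathbf C\mathbf v_t\|_\infty\to\infty$.*
3. *For every $\gamma>0$ and $\epsilon>0$, there are a weighted tree and $\mathbf v_0$ with $\|\mathbf C\mathbf v_0\|_\infty\le(1+\epsilon)/\sqrt{3a}$ and $\|\mathbf C\mathbf v_t\|_\infty\to\infty$.*

**Proof:** See Appendix B. ∎

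The constant in the Problem Statement is therefore exactly $8/3$. It is optimal both within the class of uniform complete graphs and within the class of trees. The radius in (2) is also the largest that works for all graphs. We do not claim that either bound is optimal for each individual graph.

## V. A Limitation on Consensus Control of Dynamic Polarization

The proofs of the control theorems in [1, Thms. 5–7] assume that all uncontrolled agents share one opinion. Proposition 2 shows that this assumption cannot be removed.

**Proposition 2:** *Consider the uniform complete graph with $\bar\gamma>2$. Suppose two agents $i\neq j$ follow (1), while the others are driven by arbitrary controls. Then consensus can be reached only if $v_i(t)=v_j(t)$ at some finite time, and no consensus state is Lyapunov stable.*

**Proof:** Put $\mathbf y=\mathbf C\mathbf v_t$. Whatever the other opinions are, $y_i-y_j=\frac N{N-1}(v_i(t)-v_j(t))$. Subtracting the two updates gives

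$$v_i(t+1)-v_j(t+1)=\big[1-\bar\gamma+\bar\gamma a(y_i^2+y_iy_j+y_j^2)\big]\big(v_i(t)-v_j(t)\big).$$

On a fixed neighborhood of the consensus line, the bracket has modulus at least $\bar\gamma/2>1$. A trajectory with $v_i\ne v_j$ cannot remain in that neighborhood. ∎

Stabilizing consensus in the full state space thus requires acting on at least $N-1$ agents. For $N\ge3$, the local stability obtained in [1] by anchoring one agent holds only within the subspace on which the free agents agree.

## VI. Numerical Example

We evaluate the formulas at the parameters used in [1], namely $N=58$, $a=0.6$ and $\gamma=2.4$. Here $\bar\gamma\approx2.442<8/3$, and $\mathcal D$ contains every state whose opinions lie within $0.73$ of their mean. By Theorem 2, almost every such state converges to an exponentially stable two-cluster oscillation. The smaller camp has between $20$ and $29$ members, and each of these sizes occurs for an open subset of $\mathcal D$. At $\bar\gamma=2.8$, the orbits (16) remain exponentially stable only for sizes $27$, $28$ and $29$.

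## VII. Conclusion

On connected undirected graphs with $\gamma\Lambda<8/3$, every M-NOD trajectory that starts in the increasing range of the response converges to consensus or to a period-2 orbit. For almost every such initial state, the outcome is decided by whether $\gamma\lambda_N$ exceeds $2$. The constant $8/3$ is optimal over complete graphs and over trees. It remains open to find the exact convergence threshold of each individual graph and to treat nonreversible directed weights.

## VIII. Appendix

### A. Proof of Lemma 3

Write

$$r=z-x,\qquad\xi=z-h(x),\qquad\ell=\frac{3z-x}2,\qquad G(\delta)=\frac{3\delta^2}{4-6\delta}.$$

On $[0,0.245]$, the function $G$ is increasing and $12G(\delta)\ge9\delta^2(1+\frac32\delta)$. Note also that $\Delta(-x,-z)=\Delta(x,z)$.

**Step 1. If $|z|\le1$, then $\Delta\ge0$, with equality only if $z=x$.**

For $|x|\le1$ this is immediate from (11). Otherwise, by symmetry, let $x=1+e$ and $z=1-d$, with $0<e\le0.35$ and $0\le d\le2$. Then

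$$12\Delta=4(d-e)^2(d+2e)+9e^4-d^4-4e^3d.$$

If $d\le e$, this is at least $4e^4$. If $d=e+s$ with $0<s\le2$, it equals

$$4e^2(e-s)^2+e(12-10e)s^2+(4-4e-s)s^3>0.$$

**Step 2. If $x>0.56$, $z>1$ and $\xi\le0.245$, then $\Delta+G(\xi_+)\ell>0$.**

Write $z=1+e$. First suppose $x=1+d>1$. Since $h(1+d)\le1-d$, we have $d+e\le\xi\le1/4$, and so $\ell\ge7/8$. Then

$$12\Delta=-20e^3-13e^4+12d^2e+8d^3+4d^3e+9d^4\ge-6\xi^2,$$

whereas $12G(\xi)\ell\ge\frac{63}8\xi^2$.

Now suppose $x=1-d$ with $0\le d<0.44$. Put

$$s=e-d,\qquad u=\tfrac83d^2\big(1-\tfrac d3\big)\ge\tfrac{20}9d^2,\qquad Q=5e^2+5ed+2d^2.$$

Then $\xi=s+u$, $\ell=1+2d+\frac32s\ge1$, and

$$-12\Delta=4sQ+13e^4+4d^3e+3d^4.$$

If $s<0$, then $e<d$. This gives $Q\le12d^2$ and $13e^4+4d^3e+3d^4\le\frac53d^2Q$. Hence $-12\Delta\le4Q(\xi-\frac32d^2)$. This bound is negative if $\xi<\frac32d^2$. Otherwise it is at most

$$48d^2\big(\xi-\tfrac32d^2\big)\le8\xi^2<12G(\xi)\ell.$$

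If $s\ge0$, then $\xi>0$ and

$$12G(\xi)\ell\ge L:=9(s+u)^2\big(1+2d+\tfrac32u+3(1+d)s+\tfrac94s^2\big).$$

Compare $L$ and $-12\Delta$ as polynomials in $s$:

| Power | Coefficient in $-12\Delta$ | Lower bound for the coefficient in $L$ |
|---|---|---|
| $s^0$ | $20d^4$ | $9u^2\ge44d^4$ |
| $s^1$ | $48d^2+56d^3$ | $18u(1+2d)\ge48d^2+64d^3$ |
| $s^2$ | $60d+78d^2$ | $9+18d+\frac{135}2u\ge9+18d+150d^2$ |
| $s^3$ | $20+52d$ | $27+27d+\frac{81}2u\ge27+27d+90d^2$ |
| $s^4$ | $13$ | $81/4$ |

The quadratics $9-42d+72d^2$ and $7-25d+90d^2$ have negative discriminants. The last column therefore dominates in every row. Since $(d,s)\ne(0,0)$, we obtain $L>-12\Delta$.

**Step 3. The case $\delta=0$.**

If $\delta=0$ and $z>1$, the hypothesis forces $x>0.56$ and $\xi\le0$. Step 2 then gives $\Delta>0$. By symmetry, the lower constraint on $z$ gives $\Delta>0$ whenever $z<-1$, for any $\delta$. With Step 1, this proves the lemma for $\delta=0$. It also shows that, for every $\delta$,

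$$z\le1\ \Longrightarrow\ \Delta\ge0,\text{ with equality only if }z=x. \tag{18}$$

**Step 4. The case $\delta>0$ and $x>0.56$.**

Here $\xi\le\delta$ and $z\ge-1$. A direct calculation gives

$$\Delta-\tfrac34\delta(r-r_\delta)=\Delta+G(\delta)\ell+\frac{G(\delta)}\delta(\delta-\xi).$$

It suffices to show that $\Delta+G(\delta)\ell>0$. For $z>1$, this follows from Step 2. For $x/3\le z\le1$, both terms are nonnegative and they do not vanish together.

For $-1\le z\le x/3$, the derivative of $\Delta+G(\delta)\ell$ in $z$ is

$$\phi(z)-\phi(x)+\tfrac32G(\delta)\le-\big(\tfrac23x-\tfrac{26}{81}x^3\big)+0.107.$$

The function in parentheses is concave, and it exceeds $0.11$ at both $x=0.56$ and $x=1.35$. The derivative is therefore negative, and the claim follows from the case $z=x/3$.

**Step 5. The case $\delta>0$ and $x\le0.56$.**

Here $z\le5/4$. We have $r_\delta\ge\rho\ge0$, because $1+x+\frac32\rho\ge0$. For $x<-1$, this last inequality follows from $\rho>4/9$. If $r\le0$, then (12) follows from (18).

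Assume $r>0$, and put $\omega=12\Delta/r^2$ and $k=r_\delta/\delta\geq0$. Inequality (12) becomes

$$\tfrac1{12}\omega r^2-\tfrac34\delta r+\tfrac34k\delta^2\ge0.$$

By the arithmetic–geometric mean inequality, it holds whenever $\omega k\ge9/4$. By (11),

$$\omega\ge6-2x^2-(z+x)^2-12P(z)/r^2. \tag{19}$$

The ratio $12P(z)/r^2$ vanishes for $z\le1$ and increases with $z$ thereafter. It is thus at most $0.3/(1.25-x)^2$.

*(i) $0\le x\le0.56$.* Inequality (19) gives $\omega\ge1.4$. Since $\rho\ge2/9$, we have $k\ge1+4\rho\ge17/9$. Hence $\omega k>9/4$.

*(ii) $-1/2\le x\le0$.* Here $k\ge1+x\ge1/2$. If $z\le1$, then $|z+x|\le1$ and $\omega\ge9/2$, which suffices. If $z>1$, then (19) gives $\omega\ge4.2-x$, and $(4.2-x)(1+x)\ge2.35$.

*(iii) $x=-\alpha$ with $1/2\le\alpha\le1.35$.* If $z\le h(x)$, then $z\le2/9$ and $r\le\rho\le r_\delta$, so (18) suffices. Assume $z>h(x)$. Then $z+x>-b$, where

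$$b=2\alpha-\rho=\tfrac83\phi(\alpha)-\tfrac29\in\big[1,\tfrac{14}9\big].$$

If $z\le1$, then $z+x\le1/2$. If $z>1$, then $|z+x|\le3/4$ and $12P(z)/r^2<0.1$. In both cases,

$$\omega\ge6-2\alpha^2-b^2.$$

We treat three ranges of $\alpha$, using $\delta(1-\frac32\delta)\le5/32$ in the last two.

- Let $\alpha=\frac12+e$ with $0\le e\le\frac38$. Since $b\le2\alpha$, it suffices to prove $k\ge k_0:=3/(8(1-\alpha^2))$. This is equivalent to $\rho/\delta+\frac32k_0\delta\ge k_0-1+\alpha$, and so follows from $\sqrt{6k_0\rho}\ge k_0-1+\alpha$. Now
$$\sqrt{6k_0\rho}=\frac{2e}{\sqrt{1-2e}},\qquad k_0-1+\alpha=\frac{e(5-2e-4e^2)}{(1-2e)(3+2e)}.$$
We therefore need $(6+4e)\sqrt{1-2e}\ge5-2e-4e^2$. Concavity gives $\sqrt{1-2e}\ge1-\frac43e$. The difference of the two sides is then at least $1-2e-\frac43e^2\ge\frac1{16}$.

- Let $\frac78\le\alpha\le1$. Then $\omega\ge4-(14/9)^2>1.58$. Also $\rho\ge15/64$, so $k\ge3/2$ and $\omega k>9/4$.

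- Let $\alpha=1+e$ with $0\le e\le0.35$. Then $b\le\frac{14}9-\frac83e^2$, so $b^2\le2.42-7.4e^2$. Hence $\omega\ge1.58-4e+5.4e^2>0.83$. Since $\rho\ge\frac49+2e$, we have $k\ge\frac49\cdot\frac{32}5>2.8$. Again $\omega k>9/4$. ∎

### B. Proof of Theorem 3

**Item 1.** For positive weights $\mathbf q=(q_1,q_2,q_3)$ summing to $1$, let $T_{\mathbf q}$ be the map (15) on three-cluster states with $\sum_jq_jx_j=0$. In the coordinates $(x_1-x_3,\,x_2-x_3)$, it is a planar map that depends smoothly on $\mathbf q$.

Choose $q_0\in(1/3,1/2)$ with $\Gamma(q_0)=\bar\gamma$, and let $\mathbf q^0=(q_0/2,\,q_0/2,\,1-q_0)$. The second eigenvalue in (17) is then $-1$, and $f'(x)=-1$ only at $x=\pm1$. Hence $T_{\mathbf q^0}$ has the fixed point $\mathbf x^0=(1,1,n_0)$, where $n_0=-q_0/(1-q_0)\in(-1,0)$. By (17), $|f'(n_0)|<1$.

(a) *A stable cycle.* If $x\mapsto f(x)+m$ exchanges two distinct points $p\pm\sigma$, then $\phi(p+\sigma)=\phi(p-\sigma)$. It follows that the exchanged pairs are exactly the solutions of

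$$3p^2+\sigma^2=3,\qquad m=m(p):=2(1+\bar\gamma)p-\tfrac83\bar\gamma p^3.$$

Since $m'(1)=2-6\bar\gamma\ne0$, each $m$ admits at most one such pair near $1$.

For small $\sigma>0$, take $p=\sqrt{1-\sigma^2/3}$. Let $n$ be the fixed point of $f+m(p)$ near $n_0$, and put $q=-n/(p-n)$. With weights $(q/2,\,q/2,\,1-q)$, the two states $(p\pm\sigma,\,p\mp\sigma,\,n)$ have zero mean. They therefore form a 2-cycle of $T_{\mathbf q}$.

Write $f'(p\pm\sigma)=b_0\pm b_1$, where $b_0=-1-\frac23\bar\gamma\sigma^2$ and $b_1=-2\bar\gamma p\sigma$. The map $T_{\mathbf q}$ commutes with the swap of the first two clusters, so $T_{\mathbf q}^2$ is the square of their composition. On perturbations $(u_1+u_2,\ u_1-u_2,\ -qu_1/(1-q))$, this composition has Jacobian

$$\begin{pmatrix}(1-q)b_0+qf'(n)&(1-q)b_1\\-b_1&-b_0\end{pmatrix}.$$

At $\sigma=0$ the matrix is $\operatorname{diag}(1-2\mu,\,1)$, with $|1-2\mu|<1$. For small $\sigma>0$, its eigenvalue near $1$ is

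$$1+\Big(\frac{2\bar\gamma}3-\frac{2(1-q_0)\bar\gamma^2}\mu\Big)\sigma^2+o(\sigma^2)<1,$$

because $q_0<1/2$ and $\mu<1$.

Over two steps, zero-sum perturbations within a single cluster are multiplied either by $f'(n)^2<1$ or by

$$b_0^2-b_1^2=1-\big(4\bar\gamma^2-\tfrac43\bar\gamma\big)\sigma^2+O(\sigma^4)\in(0,1).$$

Fix a small $\sigma$. By the implicit function theorem, the cycle and these strict inequalities persist for nearby weights. For every large $N$, we can choose such weights of the form $(N_1,N_2,N_3)/N$ with integers $N_1\ne N_2$. This gives an exponentially attracting 2-cycle $\{\mathbf x,\mathbf z\}$ of $T$ in the full space $\mathcal S$.

(b) *Drift.* By (4), $\mathbf x+\mathbf z=\gamma\mathbf C\phi(\mathbf x)=\gamma\mathbf C\phi(\mathbf z)$. Hence $\phi(\mathbf z)-\phi(\mathbf x)=\nu\mathbf 1$ for some $\nu$.

Suppose $\nu=0$. Then the additive constant in (15) is the same at both steps. Uniqueness of the exchanged pair gives $z_1=x_2$ and $z_2=x_1$ for the cluster values. Injectivity of $\phi$ on $(-1,1)$ gives $z_3=x_3$. Thus

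$$0=N\langle\mathbf x-\mathbf z\rangle=(N_1-N_2)(x_1-x_2)\ne0,$$

a contradiction. So $\nu\ne0$. By (14), $\mathbf v_t/t\to\pm\gamma\nu\mathbf 1/(2\sqrt{3a})$ whenever $\mathbf x_0$ lies in the open basin of the cycle.

(c) *The basin accumulates at consensus.* On the line through $\mathbf x^0$,

$$T_{\mathbf q^0}(s\mathbf x^0)=\big(s+\mu s(1-s^2)\big)\mathbf x^0.$$

The positive solution $s_0$ of $\mu(s^2+s)=1$ is mapped to $1$. Let $s_{j+1}$ be the smallest positive preimage of $s_j$. Since $\mu>2/3$, we have $s_0<0.83$, while $0.6$ is mapped above $0.85$. Hence $s_j<0.6$ for $j\ge1$, and $s_j\downarrow0$.

The eigenvalues of $DT_{\mathbf q^0}(s_j\mathbf x^0)$ are $1+\mu-3\mu s_j^2$ and $f'(s_j)$. Both are positive for $j\ge1$. For $j=0$, they equal

$$\mu(1-s_0)(1+2s_0)\qquad\text{and}\qquad\mu(1+s_0)(1-2s_0^3).$$

All these Jacobians are therefore invertible when $\bar\gamma\ne\gamma^\dagger$.

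Since $DT_{\mathbf q}(\mathbf 0)=(1+\mu)\mathbf I$, there is an open disc $B$ around the origin in which every point has a backward orbit tending to $\mathbf 0$, for all $\mathbf q$ near $\mathbf q^0$. Choose $j$ with $s_j\mathbf x^0\in B$. By the inverse function theorem with parameters, $T_{\mathbf q}^{j+1}(B)$ contains a fixed neighborhood of $\mathbf x^0$ for all $\mathbf q$ near $\mathbf q^0$.

Choose $\sigma$ and the weights in (a) so that the cycle lies in this neighborhood. Its basin then contains points arbitrarily close to $\mathbf 0$. Translation invariance of (1) completes the proof of item 1.

**Items 2 and 3.** Put $\mathbf y_t=\sqrt{3a}\,\mathbf C\mathbf v_t$, so that $\mathbf y_{t+1}=\mathbf y_t-\gamma\mathbf C\phi(\mathbf y_t)$. Take a path on the vertices $1,\dots,n$, with $n\ge8$ and unit edge strengths. Attach a leaf $0$ to vertex $1$ by an edge of strength $1/n$. In what follows, $y_j$ denotes the entry at vertex $j$.

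Consider the set

$$\mathcal U=\{\mathbf y:\ |y_0|>M,\ |y_j|<|y_0|/2\text{ for all }j\ge1\}.$$

Let $\mathbf y\in\mathcal U$ and $Y=\gamma|y_0|^3/3$. After one step, the leaf entry has modulus at least $\frac78Y-(1+2\gamma)|y_0|$. Since $w_{10}\le1/8$, every other entry has modulus at most $\frac38Y+(1+2\gamma)|y_0|$. Thus, for large $M$ depending only on $\gamma$, the set $\mathcal U$ is invariant and $|y_0|$ at least doubles at every step.

Start the path at $y_j=1-2(j-1)/(n-1)$. Start the leaf at $-1/2$ for item 2, and at $1+\epsilon$ for item 3. Subtract the $\boldsymbol\pi$-mean and, if necessary, rescale to meet the required sup-norm bound. These operations change the entries by $o(1)$ as $n\to\infty$. The resulting vector lies in $\mathcal S$, so it equals $\sqrt{3a}\,\mathbf C\mathbf v_0$ for some $\mathbf v_0$.

Adjacent path entries differ by $O(1/n)$, and $w_{10}=O(1/n)$. By induction on $t$, the path entries move uniformly by $o(1)$ over any fixed time horizon. Over the same horizon, the leaf entry converges to the orbit of

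$$y\mapsto y+\gamma\big(\phi(1)-\phi(y)\big)=y+\tfrac\gamma3(y-1)^2(y+2).$$

Every orbit of this map that exceeds $1$ tends to $+\infty$. In item 3, the orbit starts above $1$. In item 2, its first iterate is $-\frac12+\frac98\gamma>1$. Hence, for large $n$, the trajectory enters $\mathcal U$ and diverges. ∎
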